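# Counting the Solutions of Blind Super-resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

With a known point spread function, $2r$ Fourier samples determine $r$ point sources, and Prony's method finds them. We ask what becomes of this fact under the vectorized Hankel lift, when the point spread functions are unknown elements of a generic $s$-dimensional subspace. With as many samples as unknowns, $n=r(s+1)$, we prove that the lifted problem has exactly
$$\frac{1}{sr+1}\binom{s(sr+1)}{r}$$
solutions, a Fuss–Catalan number. Their Galois group is the full symmetric group, which rules out a Prony-type formula. One further sample leaves only the true solution. For every larger $n$ we find the degree of the set of noiseless measurements in closed form. This degree is the sharp constant in the false alarm probability of the least squares detector.

## 1. Introduction

In blind super-resolution, $n$ Fourier samples of $r$ point sources are observed, and each source is blurred by its own unknown point spread function. If these functions lie in a known subspace of dimension $s$, the samples are linear in an $s\times n$ matrix whose vectorized Hankel lift has rank $r$. Mao and Chen [1] start from least squares under this rank constraint and attack it by projected gradient descent.

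Existing theory concentrates on conditions under which an algorithm succeeds. Convex methods are studied in [2, 3, 4], and gradient methods in [1, 5]. Identifiability in related bilinear problems has been settled by counting dimensions [6]. The closest enumerative results concern secant varieties of rational normal scrolls [7, 8] and low rank approximation of fully observed Hankel matrices [9]. They give the number of solutions when every measurement is a generic linear form in the whole matrix. In blind super-resolution each measurement sees a single column, and the classical number is only an upper bound.

In this paper we ask how many solutions the rank constrained problem actually has, and we answer for every $n$. A parameter count suggests a threshold at $n=r(s+1)$, but says nothing about what happens there. Prony's problem has one solution at its threshold, whereas the blind problem has exponentially many. We obtain the exact number from a degree formula valid for all $n\ge r(s+1)$. To our knowledge neither formula was known. The key step shows that the generating function of the blind counts is a quotient of two classical generating functions.

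Section 2 states the problem and describes the counting method. Section 3 gives the theorems, and Section 4 evaluates some cases. The proofs are in Section 5, and Section 6 closes the paper.

## 2. Method

### 2.1. Problem formulation

Let the $k$-th source have location $\tau_k$, and call $z_k=e^{-2\pi\imath\tau_k}$ its *node*. The Fourier samples of its point spread function are $Bh_k$, where $B\in\mathbb C^{n\times s}$ is known and the amplitude is absorbed in $h_k\in\mathbb C^s$. If $b_j^{\mathsf T}$ is the $j$-th row of $B$, the measurements are
$$y_j=b_j^{\mathsf T}x_j^\natural,\qquad x_j^\natural=\sum_{k=1}^r h_kz_k^{\,j},\qquad 0\le j<n. \tag{2.1}$$
We write $y=\mathcal A(X^\natural)$, where $X^\natural$ has columns $x_j^\natural$. The number of unknowns is
$$D=r(s+1).$$

For $n_1+n_2=n+1$, let $\mathcal H(X)\in\mathbb C^{sn_1\times n_2}$ have $(i,j)$ block $x_{i+j}$. We assume $s\ge2$ and $\min(n_1,n_2)>r$. The problem of [1] is
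$$\min_X\ \tfrac12\|y-\mathcal A(X)\|_2^2\quad\text{s.t.}\quad \operatorname{rank}\mathcal H(X)\le r. \tag{2.2}$$
For noiseless data, a *solution* means a global minimizer, that is, a feasible $X$ with $\mathcal A(X)=y$. All solutions counted below have rank exactly $r$, so the constraint may also be written as an equality, as in [1].

The *data variety* $\mathcal Y\subseteq\mathbb C^n$ is the closure of the image of the feasible set under $\mathcal A$. It is an algebraic cone. Its *degree* is the number of lines in which it meets a generic linear subspace of dimension $n-\dim\mathcal Y+1$.

We call a finite family of numbers *generic* if it is algebraically independent over $\mathbb Q$.

**Assumption 2.1.** The entries of $B$, the nodes $z_k$ and the entries of the $h_k$ form a generic family.

**Remark 2.1.** Suppose $(\tau_k,h_k)_{k\le r}$ has a density and is independent of $B$. Then Assumption 2.1 holds almost surely if $B$ has a density, or if the entries of $B$ are independent and uniform on the unit circle. The second ensemble satisfies the subspace assumption of [1] with $\mu_0=1$. No separation or incoherence is needed, and the proofs never use $|z_k|=1$.

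### 2.2. Deformation method

For an interval $J$ of integers, let $\Sigma_m(J)$ be the set of sequences $(x_j)_{j\in J}$ in $\mathbb C^s$ for which some nonzero $q\in\mathbb C^{m+1}$ satisfies
$$q_0x_j+\dots+q_mx_{j+m}=0\qquad\text{whenever } j,\,j+m\in J. \tag{2.3}$$
We identify $q$ with the polynomial $\sum q_lz^l$.

A sequence is *simple of order $m$* if $x_j=\sum_{k\le m}h_kz_k^j$ with distinct nonzero nodes and nonzero $h_k$. The unordered parameter sets $\{(z_k,h_k)\}$ form a smooth irreducible variety $\mathcal V_m$ of dimension $m(s+1)$. Both $\Sigma_0(J)$ and $\mathcal V_0$ consist of the zero sequence.

Fix an integer $a\ge r$. We define two counts. In both, the coefficients are generic and solutions are taken up to scale.

* For $E\ge1$, let $F_E(k)$ be the number of pairs $(x,\lambda)\in\mathcal V_k\times(\mathbb C^E\setminus\{0\})$ such that $b_i^{\mathsf T}x_i=u_i^{\mathsf T}\lambda$ for $k(s+1)+E-1$ consecutive indices $i$. Put $F_0(0)=1$ and $F_0(k)=0$ for $k\ge1$.
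* For $1\le m\le a$, let $P(m)$ be the number of $x\in\mathcal V_m$ such that $\sum_{j=-a}^{i}c_{ij}^{\mathsf T}x_j=0$ for $0\le i\le m(s+1)-2$. Put $P(0)=1$.

These numbers do not depend on the coefficients, because two generic families of the same size differ by an automorphism of $\mathbb C$.

Our goal is $F_E(r)$. For $E\ge0$, set $n=D+E-1$ and $J=[-a,\,n-1+a]$, and consider the system
$$\sum_{j\in J}t^{|i-j|}c_{ij}^{\mathsf T}x_j=u_i^{\mathsf T}\lambda,\qquad 0\le i<n, \tag{2.4}$$
in $x\in\Sigma_r(J)$ and $E$ further unknowns $\lambda$. For generic $t$ its solutions are counted classically. As $t\to0$, we will see that the nodes split into groups of sizes $t$, $1$ and $t^{-1}$. The middle group solves a blind problem, and each outer group solves a problem counted by $P$.

**Proposition 2.1.** For $E\ge0$ and $0\le r\le a$,
$$\binom{s^2r+s(2a-1+E)}{r}=\sum_{m+k+m'=r}P(m)\,F_E(k)\,P(m'). \tag{2.5}$$

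We never need to compute $P$. It cancels when (2.5) is compared with the case $E=0$.

## 3. Main results

For $n\ge D$ define
$$N_n=\frac{n+1-r(s+1)}{n+1-r}\binom{s(n+1-r)}{r},\qquad N=N_D=\frac1{sr+1}\binom{s(sr+1)}{r}. \tag{3.1}$$

**Theorem 3.1.** Suppose Assumption 2.1 holds.

1. If $n<D$, then (2.2) has infinitely many solutions.
2. If $n=D$, it has exactly $N$ solutions, all simple of order $r$.
3. If $n>D$, its only solution is $X^\natural$. Moreover, $\mathcal Y$ is irreducible of dimension $D$ and degree $N_n$.

**Remark 3.1.** With $E=n-D+1$ we have $N_n=\frac{sE}{r}\binom{s^2r+sE-1}{r-1}\ge s^{2r-1}/r$. Setting $s=1$ in (3.1) gives $N=1$, which is Prony's theorem. It also gives $N_n=\binom{n-r}{r}$, the degree of the variety of Hankel matrices of rank at most $r$. For $s\ge2$, the classical bound $\binom{s(n-r)}r$ is too large at $n=D$ by a factor of order $sr$.

Prony's method uses arithmetic operations and the roots of one polynomial of degree $r$. The next theorem shows that the blind problem requires a polynomial of degree at least $N$.

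**Theorem 3.2.** Suppose Assumption 2.1 holds and $n=D$. The Galois group of the $N$ solutions over $\mathbb Q(B,y)$ is the symmetric group $S_N$.

If $N\ge5$, then no node $z_k$ can be obtained from $y$ and numbers algebraic over $\mathbb Q(B)$ by finitely many arithmetic operations, radicals, and extractions of roots of polynomials of degree less than $N$.

**Remark 3.2.** The condition $N\ge5$ holds whenever $r\ge2$. The theorem permits any algebraic preprocessing of $B$. Complex conjugation is not among the operations, so it concerns methods that, like Prony's, make no use of $|z_k|=1$. The rank constraint does not impose $|z_k|=1$ either. We do not claim that the other solutions have nodes on the circle or obey the incoherence constraint of [1]. Galois groups were used as obstructions of this kind in computer vision [11].

**Remark 3.3.** An obstruction persists above the threshold. For $s=1$, noiseless data are recognized by the rank of a Hankel matrix formed from $y$. Suppose $n>D$ and $\mathcal Y$ is a component of $\{y:\operatorname{rank}M(y)\le\rho\}$, where $M(y)$ is linear in $y$ and depends arbitrarily on $B$. Bézout's inequality, applied to $n-D$ generic combinations of the minors, gives $(\rho+1)^{n-D}\ge N_n$. For bounded $n-D$, every such matrix therefore has size exponential in $r$.

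The degree also has a statistical meaning. The generalized likelihood ratio test for the model (2.2) against pure white noise uses the statistic
$$T(y)=\|y\|_2^2-\inf_{\operatorname{rank}\mathcal H(X)\le r}\|y-\mathcal A(X)\|_2^2 .$$
For a linear model of dimension $D$, the false alarm probability at level $u$ would be $G_D(u)=e^{-u}\sum_{k<D}u^k/k!$.

**Theorem 3.3.** Let $B$ be generic, $n>D$ and $w\sim\mathcal{CN}(0,I_n)$. Then
$$\mathbb P\{T(w)>u\}\le N_n\,G_D(u)\quad\text{for all }u\ge0,\qquad \lim_{u\to\infty}\frac{\mathbb P\{T(w)>u\}}{G_D(u)}=N_n .$$

**Remark 3.4.** In the far tail, the fit to noise behaves like the best of exactly $N_n$ linear models of dimension $D$. The passage from volumes to tail probabilities is the classical tube method [12, 13]. The new ingredient is the value of the constant.

**Remark 3.5.** Rademacher and DFT subspaces are not generic. For them, as for every $B$, the number $N$ still bounds the number of isolated simple solutions of order $r$ at $n=D$. This is because isolated solutions of a square system survive perturbation.

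## 4. Numerical examples

The following values of $N$ are evaluated from (3.1).

| | $r=1$ | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|---|
| $s=1$ (Prony) | 1 | 1 | 1 | 1 |
| $s=2$ | 2 | 9 | 52 | 340 |
| $s=3$ | 3 | 30 | 406 | 6327 |
| $s=4$ | 4 | 70 | 1700 | 47905 |

The first column can be checked by hand. For $r=1$ and $n=s+1$, a node is a root of $\det[\,B\mid (y_jz^{-j})_j\,]$, which has degree $s$ in $z^{-1}$.

For $s=2$ and $a=3$, dividing the case $E=1$ of (2.5) by the case $E=0$ gives the start of the second row:
$$\frac{1+16\omega+190\omega^2+2024\omega^3+\cdots}{1+14\omega+153\omega^2+1540\omega^3+\cdots}=1+2\omega+9\omega^2+52\omega^3+\cdots .$$

The convergence experiment of [1] uses $s=r=4$. For these parameters, (2.2) has infinitely many solutions at $n=19$, exactly $47905$ at $n=20$, and one at $n=21$. The classical bound at $n=20$ is $635376$.

## 5. Proofs

### 5.1. Preliminaries

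The first three lemmas are standard.

**Lemma 5.1.** Let $Y$ be a constructible set, and let $\phi_1,\dots,\phi_p$ be nowhere vanishing regular vector-valued maps on $Y$, all defined over $\mathbb Q$. For generic $c_1,\dots,c_p$, the set $\{c_i^{\mathsf T}\phi_i=0\text{ for all }i\}$ has dimension at most $\dim Y-p$. If $Y$ is smooth, the differentials of these equations are independent at every point of that set.

*Proof.* The pairs (point, coefficients) that satisfy the equations form a vector bundle over $Y$, cut out transversally in codimension $p$. Apply the fibre dimension theorem and generic smoothness to its projection onto the coefficients. ∎

**Lemma 5.2.** Let $m\ge1$ and $L=|J|\ge2m$. Over an algebraically closed field of characteristic zero, $\Sigma_m(J)$ is an irreducible closed cone of dimension $m(s+1)$ and degree $\binom{s(L-m)}m$. The sequences that are not simple of order $m$ form a subset of smaller dimension. A simple sequence of order $m$ determines $q$ up to scale.

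*Proof.* For each $q\neq0$, the $s(L-m)$ equations (2.3) are linearly independent. They therefore cut out, transversally, a projective bundle over $\mathbb P^m$ inside $\mathbb P^m\times\mathbb P^{sL-1}$. Its dimension is $m(s+1)-1$. If $q$ has $m$ distinct nonzero roots $z_k$, the fibre consists of the sequences $\sum h_kz_k^j$, so simple sequences are dense.

For a simple sequence, (2.3) says that $\sum_k h_kq(z_k)z_k^j=0$ at $L-m\ge m$ consecutive indices. Hence every $q(z_k)$ vanishes, and the projection to $\mathbb P^{sL-1}$ is birational onto its image. The degree of the image is the coefficient of $\eta_1^m\eta_2^{s(L-m)-m}$ in $(\eta_1+\eta_2)^{s(L-m)}$, where $\eta_1,\eta_2$ are the hyperplane classes. ∎

**Lemma 5.3.** The feasible set of (2.2) is $\Sigma_r([0,n-1])$.

*Proof.* If (2.3) holds with $m=r$, then $n_2-r$ independent shifts of $q$ lie in $\ker\mathcal H(X)$.

For the converse we use Sylvester's theorem [14, §1.3]. If a scalar $n_1\times n_2$ Hankel matrix has rank $\rho<\min(n_1,n_2)$, then its sequence is annihilated by a binary form of degree $\rho$, and its kernel consists of the multiples of that form of degree $n_2-1$. Apply this to each row of $X$, and let $q$ be the least common multiple of the $s$ forms. The kernel of $\mathcal H(X)$ consists of the multiples of $q$, so $\operatorname{rank}\mathcal H(X)=\min(n_2,\deg q)$. Thus $\deg q\le r$, and any nonzero multiple of $q$ of degree $r$ satisfies (2.3). ∎

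Lemma 5.1 does not apply directly to equations $b_j^{\mathsf T}\xi_j=0$, since $\xi_j$ may vanish. The next lemma handles this.

**Lemma 5.4.** Let $I$ be an interval of length $m(s+1)-1$, and let $(b_j)_{j\in I}$ be generic. No nonzero sequence $\xi:\mathbb Z\to\mathbb C^s$ that obeys (2.3) with $q_0q_m\ne0$ satisfies $b_j^{\mathsf T}\xi_j=0$ for all $j\in I$.

*Proof.* After decreasing $m$ and shortening $I$, we may assume that $q$ is the monic minimal polynomial of $\xi$. Such pairs $(q,\xi)$ form a variety on which each $\xi_j$ is regular. For $Z\subseteq I$, let $W_Z$ be the subset where $\{j\in I:\xi_j=0\}=Z$. We claim that
$$\dim W_Z\le m(s+1)-|Z|. \tag{5.1}$$

For each of the finitely many proper monic divisors of $q$, the vectors $c$ for which it annihilates $c^{\mathsf T}\xi$ form a proper subspace. So $W_Z$ is covered by open sets on each of which some fixed $c^{\mathsf T}\xi$ has minimal polynomial $q$. Consider one of them, and change basis so that $c^{\mathsf T}\xi$ is the first coordinate of $\xi$.

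Extend $I$ by one index. Split the result into an interval $I_1$ of length $2m$ and intervals $I_2,\dots,I_s$ of length $m$. Record the $l$-th coordinate of $\xi$ on $I_l$. The values on $I_1$ determine the whole first coordinate, and hence $q$. The remaining values then determine $\xi$. This gives an injective regular map into $\mathbb C^{m(s+1)}$ under which $|Z|$ coordinates vanish, and (5.1) follows.

Apply Lemma 5.1 to $W_Z$ and the indices in $I\setminus Z$. The solutions in $W_Z$ have dimension at most $m(s+1)-|I|=1$. However, they are invariant under $\xi_j\mapsto\alpha\gamma^j\xi_j$ for nonzero $\alpha,\gamma$. This action has finite stabilizers, because $\gamma$ must permute the roots of $q$. Its orbits have dimension two, so there are no solutions. ∎

**Lemma 5.5.** Let $p\le D$, and let $j_1,\dots,j_p$ be integers that are distinct except possibly for one equal pair. The functions $c_i^{\mathsf T}x_{j_i}$ on $\mathcal V_r$ are algebraically independent for some standard basis vectors $c_i$, and also for generic $c_i$.

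*Proof.* Add indices until $p=D$. Divide them into a first class of size $2r$ and $s-1$ classes of size $r$, putting the equal pair in different classes. On the $l$-th class take $c_i=e_l$.

Evaluate the Jacobian at distinct positive nodes, with the first entry of every $h_k$ equal to $1$. It is block triangular. The first diagonal block is $[z_k^j,\ jz_k^{j-1}]$ and the others are $[z_k^j]$. All are nonsingular, because a nonzero real exponential polynomial with $\rho$ coefficients has at most $\rho-1$ real zeros [16, Part V]. The determinant is thus a nonzero polynomial in the $c_i$, and the claim for generic $c_i$ follows. ∎

### 5.2. Proof of Proposition 2.1

Counting solutions by their leading terms in $t$ is the idea behind polyhedral homotopies [10]. We apply it to groups of nodes, which lets us allow for collisions and cancellations within a group.

The case $r=0$ is trivial, so let $r\ge1$. Let $K$ be the algebraically closed field of complex Puiseux series in $t$, with valuation $v$ and $v(t)=1$. The valuation of a vector is the least valuation of its entries. An element is *integral* if $v\ge0$, and its *reduction* is then its constant term.

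**Step 1: the total count.** Consider (2.4) over $K$, with generic complex $c_{ij}$ and $u_i$. Solving the first $E$ equations for $\lambda$ leaves $D-1$ linear equations in $x$ with generic coefficients. By Lemma 5.2, the number of nonzero solutions up to scale is
$$\binom{s(n+2a-r)}r=\binom{s^2r+s(2a-1+E)}r,$$
and in each of them $x$ is simple of order $r$.

**Step 2: leading terms.** Fix a solution. Give each node $z$ the label
$$\beta=\max(-1,\min(1,v(z))).$$
Let $m_\beta$ be the number of nodes with label $\beta$, and let $x^\beta$ be the sum of the corresponding terms of $x$. Call a label *present* if $m_\beta\ge1$, or if $\beta=0$ and $\lambda\ne0$.

For a present label, let $\alpha_\beta$ be the minimum of $v(x_j^\beta)-\beta j$ over $j\in J$. When $\beta=0$, include $v(\lambda)$ in this minimum. Let $\xi_j^\beta$ be the reduction of $t^{-\alpha_\beta-\beta j}x_j^\beta$, and let $\lambda^0$ be the reduction of $t^{-\alpha_0}\lambda$. By construction $\xi^\beta\ne0$ for $\beta\ne0$, and $(\xi^0,\lambda^0)\ne0$ if $0$ is present.

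The rescaled sequence has nodes $t^{-\beta}z$. Reducing its recurrence gives $\xi^\beta\in\Sigma_{m_\beta}(J)$, with the following additional information.

* If $|\beta|<1$, the rescaled nodes are units. The reduced recurrence has nonzero first and last coefficients, so $\xi^\beta$ extends to $\mathbb Z$.
* If $\beta=1$, the rescaled nodes are integral and the reduced recurrence is monic. The first $m_1\le a$ entries determine $\xi^1$, so $\xi^1_j\ne0$ for some $j<0$.
* If $\beta=-1$, then by symmetry $\xi^{-1}_j\neq0$ for some $j\ge n$.

We have $|i-j|+\beta j\ge\beta i$. Equality holds exactly when $j=i$, or $\beta=1$ and $j<i$, or $\beta=-1$ and $j>i$. Hence label $\beta$ contributes $t^{\alpha_\beta+\beta i}(\ell_i^\beta+\text{higher order terms})$ to equation $i$, where
$$\ell_i^{1}=\sum_{j\le i}c_{ij}^{\mathsf T}\xi_j^1,\qquad \ell_i^{-1}=\sum_{j\ge i}c_{ij}^{\mathsf T}\xi_j^{-1},\qquad \ell_i^0=c_{ii}^{\mathsf T}\xi_i^0-u_i^{\mathsf T}\lambda^0,$$
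and $\ell_i^\beta=c_{ii}^{\mathsf T}\xi_i^\beta$ for all other labels.

Suppose $g$ labels are present. Let $I_\beta$ be the set of $i\in[0,n-1]$ at which $\alpha_\beta+\beta i$ is strictly smaller than for every other present label. This is an interval, and $\ell_i^\beta=0$ on it. Call the remaining indices *ties*. Each tie is a corner of the lower envelope of $g$ lines with distinct slopes, so there are at most $g-1$ ties.

**Step 3: counting equations.** Put $D_\beta=m_\beta(s+1)$ for $\beta\ne0$, and $D_0=m_0(s+1)+E$. Call a present label *regular* if $\beta=\pm1$, or if $\beta=0$ and $\lambda^0\ne0$. The leading terms of a regular label lie in the corresponding set among
$$\begin{aligned}Y_1&=\{\xi\in\Sigma_{m_1}(J):\xi_j\ne0\text{ for some }j<0\},\\ Y_{-1}&=\{\xi\in\Sigma_{m_{-1}}(J):\xi_j\ne0\text{ for some }j\ge n\},\\ Y_0&=\Sigma_{m_0}(J)\times(\mathbb C^E\setminus\{0\}).\end{aligned}$$
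The set $Y_\beta$ has dimension $D_\beta$, and Lemma 5.1 applies on it to the equations $\ell_i^\beta=0$. By scaling, every nonempty solution set has dimension at least one. Applying the lemma also to the non-simple part of $Y_\beta$, and to the smooth parameter space of its simple part, gives:

> $(*)$ No point of $Y_\beta$ satisfies $D_\beta$ of the equations $\ell_i^\beta=0$. If a point satisfies $D_\beta-1$ of them, then $\xi$ is simple of order $m_\beta$, and the differentials of those equations with respect to the parameters are independent.

Thus $|I_\beta|\le D_\beta-1$ for a regular label. For any other present label, Lemma 5.4 gives $|I_\beta|\le D_\beta-2$. Therefore
$$n\le\sum_\beta|I_\beta|+g-1\le\sum_\beta D_\beta-1\le D+E-1=n .$$

Equality must hold throughout. So every present label is regular, and label $0$ is present exactly when $E\ge1$. Also $|I_\beta|=D_\beta-1$, and there are exactly $g-1$ ties. Every line then contributes a segment to the envelope, and $[0,n-1]$ is arranged as
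$$I_1,\quad\text{tie},\quad I_0,\quad\text{tie},\quad I_{-1}. \tag{5.2}$$
Absent labels are omitted here, and each tie involves only its two neighbouring labels. The *type* $(m_1,m_0,m_{-1})$ determines this arrangement. It therefore also determines the differences of the $\alpha_\beta$, which are integers.

By $(*)$, each $\xi^\beta$ is simple of order $m_\beta$. The equations on $I_1$ and $I_0$ are those defining $P(m_1)$ and $F_E(m_0)$. After the reflection $j\mapsto n-1-j$, the equations on $I_{-1}$ are those defining $P(m_{-1})$. Each solution of (2.4) thus yields one of the objects counted on the right of (2.5).

We also record that the parameters reduce correctly. By Lemma 5.2, the reduced recurrence of $\xi^\beta$ has exactly the nodes of $\xi^\beta$ as its roots. Hence the rescaled nodes $t^{-\beta}z_k$ are units with distinct reductions. Their Vandermonde matrix has an integral inverse. It follows that the vectors $t^{-\alpha_\beta}h_k$ are integral and reduce to the coefficient vectors of $\xi^\beta$.

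**Step 4: lifting.** Conversely, fix a type and one of the $P(m_1)F_E(m_0)P(m_{-1})$ choices of leading terms. Choose integers $\alpha_\beta$ that produce (5.2). For the terms with label $\beta$, substitute
$$z_k=t^\beta\tilde z_k,\qquad h_k=t^{\alpha_\beta}\tilde h_k,$$
and put $\lambda=t^{\alpha_0}\tilde\lambda$. Divide equation $i$ by $t^{\min_\beta(\alpha_\beta+\beta i)}$. We obtain $n$ equations in $n+1$ unknowns, polynomial in $t$, $\tilde h_k$, $\tilde\lambda$ and $\tilde z_k^{\pm1}$. At $t=0$ they read
$$\ell_i^\beta=0\quad(i\in I_\beta),\qquad \ell_i^\beta+\ell_i^{\beta'}=0\quad(i\text{ the tie between }\beta\text{ and }\beta').$$

By $(*)$, both terms in a tie equation are nonzero. The ties therefore fix the relative scales of the groups uniquely.

Now take a vector in the kernel of the Jacobian at this point. By $(*)$, the equations on $I_\beta$ force it to be a scaling within each group. The tie equations force these scalings to agree. If we normalize one nonzero entry of $(\tilde h,\tilde\lambda)$ to $1$, the Jacobian becomes invertible. Hensel's lemma then gives exactly one integral solution with the prescribed reduction.

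By the end of Step 3, every solution of (2.4) with the given leading terms has this form after scaling. The correspondence is a bijection, which proves (2.5). ∎

### 5.3. Proof of Theorem 3.1

Let $C(\omega)$ be the power series with $C=1+\omega C^{s^2}$. Lagrange inversion gives [15, (5.60) and (5.61)]
$$\sum_{k\ge0}\frac{c}{s^2k+c}\binom{s^2k+c}{k}\omega^k=C^c,\qquad \sum_{k\ge0}\binom{s^2k+c}{k}\omega^k=\frac{C^c}{1-s^2+s^2C^{-1}} .$$
Proposition 2.1 therefore says that, modulo $\omega^{a+1}$,
$$\frac{C^{s(2a-1+E)}}{1-s^2+s^2C^{-1}}=\Big(\sum_{m\le a}P(m)\omega^m\Big)^2\sum_kF_E(k)\omega^k .$$
Dividing by the case $E=0$ gives $\sum_kF_E(k)\omega^k=C^{sE}$ modulo $\omega^{a+1}$. Hence, for $E\ge1$,
$$F_E(r)=\frac{E}{sr+E}\binom{s(sr+E)}{r}=N_{D+E-1}. \tag{5.3}$$

By Lemmas 5.2 and 5.3, the feasible set is irreducible of dimension $D$. The fibre of $\mathcal A$ through $X^\natural$ has dimension at least $D-n$, which proves part 1.

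If $n=D$, Lemma 5.5 shows that $(B,y)$ is generic. Lemma 5.1 with $\phi_j=(x_j,1)$ excludes solutions that are not simple of order $r$. The remaining solutions number $F_1(r)=N$, which proves part 2.

For part 3 we need one more lemma.

**Lemma 5.6.** Let $n=D$, and let $x\ne x'$ be two solutions. Their $2D$ parameters form a generic family. In particular, $x$ and $x'$ share no node, and $x_j\ne x_j'$ for every $j\in\mathbb Z$.

*Proof.* Write $\operatorname{td}$ for transcendence degree over $\mathbb Q$, identifying a solution with its parameters. Since $y$ is rational in $(B,x)$ and $\operatorname{td}(B,y)=sD+D$, the family $(B,x)$ is generic. The same holds for $(B,x')$.

Let $Z=\{0\le j<D:x_j=x_j'\}$. Then $|Z|<D$, because $2r$ consecutive entries determine a simple sequence. For each index $j\notin Z$, the row $b_j$ satisfies the nontrivial relation $b_j^{\mathsf T}(x_j-x_j')=0$. Hence
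$$sD+D\le\operatorname{td}(B,x,x')\le\operatorname{td}(x,x')+sD-(D-|Z|),$$
so $\operatorname{td}(x,x')\ge2D-|Z|$.

Suppose $Z\neq\emptyset$. Lemma 5.5, with one index of $Z$ repeated, shows that the common entries $(x_j)_{j\in Z}$ have transcendence degree at least $|Z|+1$. Then $\operatorname{td}(x,x')\le2D-|Z|-1$, a contradiction. Thus $Z=\emptyset$ and $\operatorname{td}(x,x')=2D$. ∎

Let $n>D$ and let $X$ be a solution. Its first $D$ columns form one of the $N$ simple solutions $x$ of the first $D$ equations. By the uniqueness of $q$ in Lemma 5.2, the other columns continue $x$. If $x\ne x^\natural$, then $x_D-x_D^\natural\ne0$ by Lemma 5.6. This vector is algebraic over $\mathbb Q(b_0,\dots,b_{D-1},x^\natural)$, while the entries of $b_D$ are algebraically independent over that field. So $b_D^{\mathsf T}(x_D-x_D^\natural)\ne0$, a contradiction. Hence $X=X^\natural$.

Thus a generic point of $\mathcal Y$ has exactly one feasible preimage, and that preimage is simple. The same holds on a dense open subset of $\mathcal Y$, so $\mathcal Y$ is irreducible of dimension $D$. With $E=n-D+1$, a generic subspace $\{(u_i^{\mathsf T}\lambda)_i:\lambda\in\mathbb C^E\}$ meets $\mathcal Y\setminus\{0\}$ only inside this open subset. Therefore $\deg\mathcal Y=F_E(r)=N_n$ by (5.3). ∎

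### 5.4. Proof of Theorem 3.2

We use two classical facts in characteristic zero.

* **Bertini** [17, Théorème 6.3]. If a morphism from an irreducible variety to affine space has image of dimension at least two, then the preimage of a generic hyperplane is irreducible.
* **Harris** [18, Chapter III, §1]. The points of a generic hyperplane section of an irreducible projective curve have the full symmetric group as their Galois (monodromy) group.

Let $\Gamma_p\subseteq\mathcal V_r$ be defined by the first $p$ equations $b_j^{\mathsf T}x_j=y_j$. For $p\le D-2$, apply Lemma 5.5 to the indices $0,\dots,p-1,p,p$. It shows that $x\mapsto x_p$ has image of dimension at least two on $\Gamma_p$. By Bertini's theorem and induction, $\Gamma_{D-1}$ is an irreducible curve.

By Lemma 5.6, the $N\ge2$ solutions have distinct entries $x_{D-1}$. The closure in $\mathbb P^s$ of the image of $\Gamma_{D-1}$ under $x\mapsto x_{D-1}$ is therefore an irreducible curve. The last equation is a hyperplane that is generic over the field of definition of this curve, so the points of the section correspond bijectively to the solutions. By Harris's theorem the Galois group is $S_N$ over an extension of $\mathbb Q(B,y)$, and hence over $\mathbb Q(B,y)$ itself.

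Now let $N\ge5$ and $\Bbbk_0=\overline{\mathbb Q(B)}(y)$. This is a Galois extension of $\mathbb Q(B,y)$, so the Galois group of the solutions over $\Bbbk_0$ is normal in $S_N$. It is also transitive. Indeed, the parameters of each solution are algebraically independent over $\overline{\mathbb Q(B)}$, and substituting one solution for another fixes $y$. The group therefore contains the alternating group $A_N$.

The permitted operations stay inside a tower $\Bbbk_0\subseteq\Bbbk_1\subseteq\cdots$ of Galois extensions, each having a group that is solvable or of order at most $(N-1)!$. The group $A_N$ is simple, nonabelian and of order greater than $(N-1)!$. It maps trivially to any quotient of such a group. So the Galois group of the solutions contains $A_N$ over every $\Bbbk_i$. A node lying in some $\Bbbk_i$ would then belong to all $N$ solutions, contrary to Lemma 5.6. ∎

### 5.5. Proof of Theorem 3.3

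We use two standard facts about a complex algebraic cone of pure dimension $D$ and degree $N_n$ [19]. Its tangent cone at every point is a complex cone of dimension $D$. Its volume inside the ball of radius $\rho$ about the origin is $N_n\pi^D\rho^{2D}/D!$.

Let $p\in\mathcal Y$ be a point nearest to $w$, and put $\nu=w-p$. For almost every $w$ this point is unique. Since the tangent cone at $p$ is complex, $\nu$ is orthogonal to its span. In particular $\nu\perp p$, so $T(w)=\|p\|_2^2$.

The pairs $(p,\nu)$ with $p$ singular form a semialgebraic set of real dimension at most $2(D-1)+2(n-D)<2n$. Hence $p$ is almost surely a smooth point.

Let $\Omega$ be the set of pairs $(p,\nu)$ with $p$ smooth and nearest to $p+\nu$. On the normal bundle, the map $(p,\nu)\mapsto p+\nu$ has Jacobian $\Delta(p,\nu)=\det(I-S_\nu)$, where $S_\nu$ is the shape operator. For a complex submanifold, $S_\nu$ anticommutes with multiplication by $\imath$, so its eigenvalues come in pairs $\pm\kappa_l$. On $\Omega$, the second order condition for a minimum gives $I-S_\nu\succeq0$. Thus
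$$0\le\Delta=\prod_l(1-\kappa_l^2)\le1\quad\text{on }\Omega .$$

The area formula yields
$$\mathbb P\{T(w)>u\}=\int_{p\in\mathcal Y,\ \|p\|_2^2>u}\psi(p)\,\frac{e^{-\|p\|_2^2}}{\pi^{D}}\,d\mathrm{vol}(p),$$
where
$$\psi(p)=\int_{\nu:\,(p,\nu)\in\Omega}\Delta(p,\nu)\,\frac{e^{-\|\nu\|_2^2}}{\pi^{n-D}}\,d\nu\le1 .$$
With $\psi$ replaced by $1$, the first integral equals $N_nG_D(u)$ by the volume formula. This proves the inequality.

For the limit, fix a smooth point $p$ and a normal vector $\nu$. Since $\mathcal Y$ is a cone, $(\rho p,\nu)\in\Omega$ exactly when $(p,\nu/\rho)\in\Omega$, and this holds for all large $\rho$. Also $\Delta(\rho p,\nu)=\Delta(p,\nu/\rho)\to1$. Hence $\psi(\rho p)\to1$ as $\rho\to\infty$. In polar coordinates on $\mathcal Y$, dominated convergence over the directions gives the limit $N_n$. ∎

## 6. Conclusion

We have counted the solutions of the vectorized Hankel formulation of blind super-resolution for a generic subspace. At $n=r(s+1)$ the count is a Fuss–Catalan number and the Galois group is symmetric, so Prony's method has no analogue there. Beyond this threshold the solution is unique, and the same computation gives the degree of the data variety and the sharp false alarm constant. We have not determined the exact counts for discrete ensembles, or how many of the additional solutions have nodes close to the unit circle.
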